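# Too Little Mutation Stops an Arms Race: A Lower Error Threshold for Co-evolution on the DIAGONAL Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime analyses of co-evolutionary algorithms recommend low mutation rates. This paper asks whether the rate can be too low, and answers the question for the Pairwise Dominance CoEA (PDCoEA) on the DIAGONAL game.

Let the population size be $\lambda=\Theta(n^\beta)$ with $0<\beta<1$, and let bits flip with probability $\chi/n$, where $\chi=\Theta(n^{-\alpha})$ and $\alpha>0$. Started from strings with $\lfloor n/2\rfloor$ ones, PDCoEA has polynomial runtime if $\alpha<3\beta/4$, and runtime at least $\exp(n^{1-\beta-o(1)})$ if $\alpha>3\beta/4$, both with high probability. It therefore has a *lower* error threshold at $\chi=\lambda^{-3/4+o(1)}$. We also prove exponential runtime for every constant $\chi>\ln(5/3)$, improving the known value $\ln 2$ on this game.

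## Introduction

Competitive co-evolutionary algorithms (CoEAs) evolve designs against tests, so that each population supplies the selective pressure for the other. Like other non-elitist algorithms, they fail when the mutation rate exceeds an error threshold.

A small mutation rate looks like the safe choice. With binary tournament selection on ONEMAX, for example, the level-based theorem gives polynomial runtime for all $1/\mathrm{poly}(n)\le\chi\le1/2$, already with logarithmic populations (Corus et al. 2018). In co-evolution, however, mutation has a second job. It produces the weak opponents against which the trailing population can tell its good members from its bad ones. We ask how much mutation this job requires.

**Related Work:** Lehre (2024) introduced PDCoEA and proved that rates above $\ln2$ are inefficient on games with few optima. Lehre and Lin (2024) introduced DIAGONAL and analysed a $(1,\lambda)$-CoEA on it. The closest work is Lehre and Lin (2025). They bound the runtime of PDCoEA on DIAGONAL by $O(\lambda n(\lambda^2+n^2))$ for small constant $\chi$. Their bound starts from strings with $n/2$ ones and rests on an unproved assumption about the test population. Their experiments show inefficiency above $\chi=0.5$.

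The loss of selective pressure when one side wins every game is called disengagement, and has been studied empirically (Watson and Pollack 2001; Cartlidge and Bullock 2004). Repeated loss of the best class is Muller's ratchet; see González Casanova, Smadi, and Wakolbinger (2022) for tournament selection with fixed fitness. Lower error thresholds are known for moving optima (Ronnewinkel, Wilke, and Martinetz 1999). Here the game and its optimum are fixed.

**Our Contributions:** For sublinear polynomial population sizes, we show that the arms race fails below $\chi\approx\lambda^{-3/4}$ (Theorem 1), although about $\lambda^{1/4}$ mutants per generation still appear at that rate. We show that the exponent $3/4$ is exact (Theorem 3), with no assumption on the course of the run. Finally, we prove inefficiency above $\ln(5/3)\approx0.511$ (Theorem 2), close to the value seen experimentally. All proofs are in the appendix.

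## Preliminaries & Problem

**Notations:** Let $\ell=\ln n$. We write $\mathrm E_t$ for expectation given the first $t$ generations, and a prime marks the next generation. "W.o.p." means with probability $1-\exp(-\Omega(\ell^2))$. Throughout, $n$ is sufficiently large.

**DIAGONAL Games:** A design $x\in\{0,1\}^n$ *beats* a test $y\in\{0,1\}^n$, written $g(x,y)=1$, if $|x|_1\ge|y|_1$. Otherwise $y$ beats $x$ and $g(x,y)=-1$. The optimum is $(1^n,1^n)$.

**Definition 1.** A design $x$ has *rank* $2|x|_1+1$, and a test $y$ has rank $2|y|_1$. Each rank $s$ thus belongs to one population, and its strings have $z_s=n-\lfloor s/2\rfloor$ zeros. Let $e_s$ be the fraction of that population with rank $s$. *Class $s$* consists of its members of rank at least $s$. The class has frequency $p_s=e_s+e_{s+2}+\cdots$ and size $N_s=\lambda p_s$.

The higher rank always wins, so rank $s$ loses exactly against class $s+1$.

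## Co-evolutionary Algorithms

PDCoEA keeps $\lambda$ designs $P_t$ and $\lambda$ tests $Q_t$.

```
Algorithm 1: One generation of PDCoEA (Lehre 2024)
for i = 1, ..., λ independently do
    draw (x1,y1) and (x2,y2) independently and uniformly from P_t × Q_t
    if g(x1,y2) ≥ g(x1,y1) ≥ g(x2,y1) then take (x1,y1) else take (x2,y2)
    flip each bit of the pair independently with probability χ/n
    store the result as (P_{t+1}(i), Q_{t+1}(i))
```

The runtime $T$ is $\lambda t$ for the first $t$ with $(1^n,1^n)\in P_t\times Q_t$.

Given the present, each count $N_s'$ or $\lambda e_s'$ is binomial. Mutation leaves a string unchanged with probability at least $1-\chi$. It takes a string with $z+j$ zeros to at most $z$ zeros with probability at most
$$\binom{z+j}{j}(\chi/n)^j\le\big((z+1)\chi/n\big)^j.\tag{1}$$

### Characteristic Lemma of Dominance Selection

The *rate* $w(v)$ of an individual is its expected number of children. Let $\mathrm{win}(v)$ be the fraction of opponents it beats. Let $a$ be the mean of $\mathrm{win}^2$ over its population, written $a_P$ or $a_Q$ when needed.

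**Lemma 1.** $w(v)=1+\mathrm{win}(v)^2-a$.

Let $\pi$ be the probability that a random member of the population in question loses to a random opponent. Let $\pi_s$ be the same probability for class $s$, or $0$ if the class is empty. Since $a\le1-\pi$, Lemma 1 gives three facts.

- **(S1)** An individual of rank $s$ has rate at least $1+\pi-2p_{s+1}$.
- **(S2)** The mean rate in a nonempty class $s$ is at least $1+(1-p_s)e_{s-1}^2$.
- **(S3)** No rate in that population exceeds this mean by more than a factor $1+2\pi_s$.

### Two Tools for Small Classes

Let $\lambda=\Theta(n^\beta)$ and $\chi\le n^{-\Omega(1)}$. From any state, the next two lemmas hold w.o.p., simultaneously for all $s$ and all intervals within a time window of polynomial length.

**Lemma 2.** Let $Y$ be $N_s$ or $\lambda e_s$. Suppose $\mathrm E_tY_{t+1}\ge(1-\delta_t)Y_t+I_t$ for $t_0\le t<t_0+d$, where $\delta_t\in[0,1]$ and $I_t\ge0$. Then for every $m>0$,
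$$Y_{t_0+d}\ge\min\Big\{m,\;Y_{t_0}+\sum I_t\Big\}-m\sum\delta_t-\ell\sqrt{dm}-\ell^2 .$$

By (S2) we may take $\delta_t=\chi$ for a class. By (S1) we may take $\delta_t=\chi+2p_{s+1}$ for a single rank $s$. When $\sum\delta_t=o(1)$, two special cases follow.

- **Retention.** A count of at least $m$ stays above $(1-o(1))m$ for $d$ generations if $d\ell^2=o(m)$.
- **Transport.** Let $s\ge n-2$ and $\ell^2=o(\lambda\chi y)$. If $e_{s+2}\ge y$ for $d$ generations, then afterwards $e_s\ge d\chi y/4$. Here flips of a single 1-bit supply $I_t=\lambda\chi y/3$.

**Lemma 3.** Fix $m$ with $n^{\Omega(1)}\le m=o(\lambda)$ and $m\chi\ell=o(1)$. An interval throughout which $N_s<m$ contains at most $m\ell^3$ generations with $N_s>0$.

## Exponential Lower Bounds for PDCoEA on DIAGONAL

### Low Mutation Rates

The following intuition, which is not used in the proofs, explains the exponent. Suppose the best class of the trailing population has shrunk to $N$ members and no longer removes weak opponents. After $d$ generations, mutation has made a fraction $\chi d$ of the opponents beatable. By Lemma 1, this gives the class an advantage of $(\chi d)^2$ per generation, which rescues it when $d\approx\chi^{-2/3}$.

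The class survives genetic drift that long only if $N\gtrsim d$. It lets weak opponents accumulate only if $Nd\lesssim\lambda$. These requirements are compatible exactly when $\chi\gtrsim\lambda^{-3/4}$.

Take the highest rank in each population, and call the smaller of the two the *frontier* $\mu$. Let $z^*=n/(\lambda\ell^2)$.

**Lemma 4.** Let $\lambda=\Theta(n^\beta)$ with $0<\beta<1$, and let $0<\chi\le\lambda^{-3/4}/\ell^2$. From any state with $z_\mu\le z^*$, the frontier changes within $O(\ell/\chi)$ generations in expectation.

This is too soon for an improving mutation to be likely, so the frontier tends to fall.

**Theorem 1.** *Let $\lambda$ and $\chi$ be as in Lemma 4, and let all initial strings have more than $z^*$ zeros. Then $T\ge\exp(z^*/2)$ with probability $1-\exp(-\Omega(z^*))$.*

### High Mutation Rates

**Lemma 5.** On DIAGONAL, $a_P+a_Q\ge2/3$.

Lemma 5 shows that the two populations cannot both contain rates above $5/3$.

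**Theorem 2.** *Let $\chi>\ln(5/3)$ be constant, let $\lambda\in\mathrm{poly}(n)$, and let all initial strings have $\Omega(n)$ zeros. Then $T\ge\exp(\Omega(n))$ with probability $1-\exp(-\Omega(n))$.*

Both theorems cover uniform initialisation and initialisation at $\lfloor n/2\rfloor$ ones.

## PDCoEA Finds the Optimum Above the Lower Threshold

In this section $\lambda=\Theta(n^\beta)$ and $\chi=\Theta(n^{-\alpha})$, with constants $0<\alpha<3\beta/4$. All initial strings have $\lfloor n/2\rfloor$ ones. Statements refer to the first $n/\chi$ generations, up to the discovery of the optimum. Put
$$\eta=\frac{\min\{\alpha,\;\beta-4\alpha/3\}}{100},\qquad f=n^{-\eta},\qquad\kappa=f^7,\qquad\Lambda=\ln\ell,$$
$$D=\lceil\chi^{-2/3}/f\rceil,\qquad M=D/f,\qquad L_G=\lceil f^{1/(2G)}/\chi\rceil .$$
Then $M^2/\lambda$, $M\chi$, $1/(\lambda\chi\kappa)$ and $\chi^{1/6}/\kappa$ are all $n^{-\Omega(1)}$. The first of these is where $\alpha<3\beta/4$ is needed in full.

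### Ensuring Engagement

The next two lemmas hold w.o.p. for all $s\ge n$ and all times.

**Lemma 6.** There is a constant $C$ with the following property. If $N_s,N_{s-1}\ge1/f$ at the start of $C\ell$ generations with $p_{s+1}<\kappa$, then $p_s\ge3/4$ in one of them.

**Lemma 7.** Consider an interval throughout which $e_s\ge f$ and $p_{s+1}<\kappa$.

(a) Class $s+1$ is nonempty in at most $f^{-6}$ of its generations.

(b) If $N_{s-1}\ge M$ at its start, then $N_{s-1}\ge M/2$ throughout, and its length is at most $\chi^{-1/2}n/z_{s-1}$.

Part (b) is the rescue described above.

### Ensuring a Bounded Lead

Lemma 7 needs the populations at adjacent ranks, so we must stop either from running ahead. The *exposure* $H_s(t)$ is the sum of $\pi_s$ over the generations before $t$ since class $s$ was last empty. It is $0$ if the class is empty at time $t$. By (S3), it limits the selection that has acted within the class.

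**Lemma 8.** Let class $s$ be empty at time $t_0$, and let $1\le G\le\Lambda$, $j\ge1$ and $y>0$. With conditional probability at least $1-\ell^{O(1)}n^{-\eta j/(2G)}/y$, we have $p_{s+2j}\le yp_s$ at all times $t\in[t_0,t_0+\Lambda L_G]$ with $H_s(t)\le\Lambda$.

**Lemma 9.** There is a positive integer $k=k(\alpha,\beta)$ such that, with probability $1-O(1/n)$, the following holds for all $s$, all integers $1\le G\le\Lambda$, and all $t$ with $H_s(t)\le\Lambda$. If $z_s\le\chi^{1/4}n$, or if class $s$ was empty within the last $\Lambda L_G$ generations, then class $s+2kG$ is empty.

Call a run *typical* as long as the conclusions of Lemmas 2, 3 (for $m=M$ and $m=f^{-5}$), 6, 7 and 9 hold.

**Definition 2.** A *phase* starts with a *base* $r$ satisfying
$$p_{r-1}\ge\kappa/2,\qquad p_r\ge\kappa,\qquad p_{r+1}<\kappa.\tag{2}$$
The population to which $r$ belongs is the *leader*, and the other is the *follower*. The *height* of the phase is the highest rank present at its start, minus $r$. There are up to three stages, each a possibly empty half-open interval of generations.

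1. Wait until $p_{r+1}\ge\kappa$ or $p_r\ge3/4$. If the former holds, the phase ends with *pivot* $\sigma=r$ and *gap* $\gamma=1$.
2. Otherwise, let the gap $\gamma$ be the least $j$ with $p_{r+2j}\le p_r/2$. Choose $\sigma_0\in\{r,r+2,\dots,r+2\gamma-2\}$ with $e_{\sigma_0}\ge3/(8\gamma)$. Start the pivot $\sigma$ at $\sigma_0$ and lower it by $2$ after every $L_\gamma$ generations. Stop as soon as $N_{\sigma-1}\ge M$.
3. Keep $\sigma$ fixed and wait until $p_{\sigma+1}\ge\kappa$.

The next base is the least $r'\ge\sigma+1$ with $p_{r'+1}<\kappa$. The first phase has base $2\lfloor n/2\rfloor+1$ and height $0$.

**Lemma 10.** In a typical run, Stage 1 takes $O(\ell)$ generations. If the phase has height and gap $O(1)$, the following also hold.

(a) Stage 2 takes at most $\gamma L_\gamma$ generations and ends with $\sigma\ge r$. During it $e_{\sigma_0}\ge1/(4\gamma)$ and $N_{\sigma_0+1}<M$, and the leader's values of $\pi$ sum to $O(1)$.

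(b) Stage 3 takes at most $\chi^{-1/2}n/z_{\sigma-1}$ generations, and $e_\sigma\ge f$ during it and at its end.

(c) The next base satisfies (2) and is $r+O(1)$.

In particular, such a phase takes $O(L_\gamma)$ generations if $z_{\sigma-1}>\chi^{1/4}n$.

**Lemma 11.** In a typical run, consider $O(1)$ consecutive phases, all but the last with height and gap $O(1)$. Let $r$ be the last base. Let $t$ lie in Stage 1 of the last phase or be the start of its Stage 2. If class $s\ge r$ was empty when the first phase began and $p_{s+1}<\kappa$ at time $t$, then $H_s(t)=O(1)$.

A large gap makes a phase long, and a long phase can create a larger gap. The next lemma shows that this feedback does not escalate.

**Lemma 12.** There is a constant $W^*$ such that, with probability $1-O(1/n)$, the run is typical and all heights and gaps are at most $W^*$.

**Theorem 3.** *Let $\lambda=\Theta(n^\beta)$ and $\chi=\Theta(n^{-\alpha})$ with $0<\alpha<3\beta/4$, and let all initial strings have $\lfloor n/2\rfloor$ ones. Then $T\le\lambda n/\chi$ with probability $1-O(1/n)$.*

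Theorems 1 and 3 determine the exponent of the lower threshold for every $\beta\in(0,1)$.

## Conclusion and Discussion

Lowering the mutation rate of PDCoEA by an arbitrarily small power of $n$ can turn polynomial runtime into $\exp(n^{\Omega(1)})$. The trailing population keeps its best members only because the leading population keeps producing faulty children. The exponent $3/4$ reflects the square in Lemma 1.

Theorem 3 uses the initialisation of Lehre and Lin (2025), and we have not proved it for uniform initialisation. Theorem 1 does not cover $\lambda\ge n$. Theorem 2 bounds the upper threshold, but we do not claim that $\ln(5/3)$ is its exact value.

## Appendix

### Proofs of the Tools

**Proof of Lemma 1 and (S1)–(S3).** The first pair is taken exactly when $x_1$ beats both tests or $y_1$ beats both designs. These events are disjoint, and the second is symmetric in $x_1,x_2$. Hence
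$$w(x)=\Pr(\text{first}\mid x_1=x)+1-\Pr(\text{first}\mid x_2=x)=\mathrm{win}(x)^2+1-a_P .$$
The argument for tests is the same.

(S1) uses $(1-p)^2\ge1-2p$. For (S2), $\mathrm{win}^2$ is larger by at least $e_{s-1}^2$ inside class $s$ than outside it. For (S3), all rates are at most $2-a$, while the class mean is at least $\max\{1,\,2-a-2\pi_s\}$. ∎

**Proof of Lemma 2.** For an interval, let $S=\sum Y_{t+1}$ and $\bar S=\sum\mathrm E_tY_{t+1}$. The counts are binomial, so $\mathrm E[\exp(x\bar S)(1-x)^S]\le1$ for $0<x\le1/2$. Since $-\ln(1-x)\le x+x^2$, w.o.p.
$$\bar S\le S+xS+\ell^2/(10x).$$
A union bound over ranks, intervals and $x=2^{-i}$ with $1\le i\le\ell^2$ gives $\bar S\le S+\ell\sqrt S+\ell^2$ for all intervals.

We may assume $Y_{t_0+d}<m$. Apply this inequality from the last time at which $Y\ge m$, or from $t_0$ if there is no such time. Then $S\le dm$. Each step from $Y_t<m$ has drift at least $I_t-m\delta_t$, and a first step from $Y_t\ge m$ has mean at least $m-m\delta_t$. Summing proves the claim. ∎

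**Proof of Lemma 3.** Let $1\le N=N_s<m$. By (S2), $N'$ dominates a variable $B\sim\mathrm{Bin}(\lambda,\nu/\lambda)$ with $\nu=(1-\chi)N$. Its variance is $(1-o(1))\nu$, and its third central moment is at most its variance. Applying $(1+y)\ln(1+y)\ge y+y^2/2-y^3/6$ to $y=B/\nu-1$ gives
$$\mathrm E[B\ln B]\ge\nu\ln\nu+\tfrac13-o(1)\ge N\ln N+\tfrac13-o(1).$$
Capping $B$ at $3m$ costs $o(1)$ by a Chernoff bound. So the capped potential $N\ln N$ has drift at least $1/4$ for $1\le N<m$, and at least $0$ for $N=0$.

From any state, the expected number of generations with $N>0$ before $N\ge m$ is therefore $O(m\ell)$. Markov's inequality, applied $\Omega(\ell^2)$ times in succession, and a union bound finish the proof. ∎

### Proofs of the Lower Bounds

**Proof of Lemma 4.** Fix the present frontier $\mu$. Put $N=N_\mu$, $q=N/\lambda$, $X=N_{\mu+1}$ and $u=1-X/\lambda$. Until the frontier changes, we have $N,X\ge1$ and
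$$\mathrm E_tN'\le N(1+u^2-\chi/2),\qquad 1-\mathrm E_tu'\ge(1-\chi)(1-u)(1+qu).\tag{3}$$
For the first bound, members of class $\mu$ have rank $\mu$ and rate at most $1+u^2$. Their children leave the class with probability $(1-o(1))\chi$. By (1), other parents contribute at most $\lambda(z^*+1)\chi/n=o(\chi)$. The second bound follows from (S1), because class $\mu+1$ never loses and its population has $\pi\ge qu$.

It suffices to show that the frontier changes within $O(\ell/\chi)$ generations with probability at least $1/2$. We stop the following three steps when it does.

*Step 1: both classes become large.* Let $q_0=\ell^6/\sqrt\lambda$. By Lemma 3, w.o.p. $q$ reaches $2q_0$ within $O(\sqrt\lambda\,\ell^9)$ generations. Retention then keeps $q\ge q_0$ for $3\sqrt\lambda\,\ell^3$ generations. In the first half of these, $X$ reaches $\sqrt\lambda$, again by Lemma 3.

*Step 2: $u$ becomes small.* Let $R=(\lambda-X)/(X+1)$, so now $R\le\sqrt\lambda$. For $X'\sim\mathrm{Bin}(\lambda,p)$, direct summation gives $\mathrm ER'\le(1-p)/p$. While $q\ge q_0$ and $X\ge8/q_0$, (3) therefore yields
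$$\mathrm E_tR'\le(1-q/2+3\chi)(1+1/X)R+2\chi\le(1-q_0/4)R+2\chi .$$
Run $\lceil\sqrt\lambda\rceil$ generations. The event $X<8/q_0$ requires $R=\Omega(\sqrt\lambda\,\ell^6)$, so it has probability $o(1)$ by optional stopping. The expectation of the final $R$, restricted to unstopped runs, is at most
$$\sqrt\lambda\exp(-\ell^6/4)+8\chi/q_0=o(\lambda^{-1/4}).$$
Since $u\le2R$, with probability $1-o(1)$ either the frontier has changed or $u\le\lambda^{-1/4}$. Steps 1 and 2 take $o(1/\chi)$ generations.

*Step 3: the rescue comes too late.* While $u\le\ell\lambda^{-1/4}$, consider
$$V=\ln(1+N)+100\lambda u^4+u/10 .$$
By (3), the drift of $u$ is at most $\chi-qu/2$.

By Jensen's inequality, the drift of $\ln(1+N)$ is at most $u^2-\chi/4$. If $q\le1/2$, we can subtract a further $1/(50N)$. To see this, assume by monotonicity that $N'$ has mean $\nu=N(1+u^2-\chi/2)$. Apply $\ln(1+y)\le y-y^2/2+y^3/3$ to $y=(N'-\nu)/(1+\nu)$, and use $\mathrm Ey^3\le\mathrm Ey^2$ and $\mathrm Ey^2\ge(1-o(1))/(8N)$.

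Next, let $U=\lambda u$, an integer. Then $U'$ is binomial with some mean $\nu\le U(1-q/2)+\lambda\chi$, so
$$\mathrm E_tU'^4\le\nu^4+6\nu^3+7\nu^2+\nu\le U^4(1-q/2)+O\big((1+\lambda\chi)U^3+(\lambda\chi)^4+\lambda\chi\big).$$
The assumption on $\chi$ gives $(1+\lambda\chi)u=o(1)$. Dividing by $\lambda^3$, the drift of $\lambda u^4$ is at most $-Nu^4/2+o(u^2+\chi)$.

In total, the drift of $V$ is at most
$$-\frac{\chi}{10}+2u^2-50Nu^4-\frac{\mathbf 1[q\le1/2]}{50N}-\frac{qu}{20}\le-\frac\chi{10}.$$
For $q\le1/2$ the last step is the AM–GM inequality, and for $q>1/2$ it follows from $u=o(1)$.

Initially $V=O(\ell)$, so Step 3 lasts $O(\ell/\chi)$ generations in expectation. Ending it with $u>\ell\lambda^{-1/4}$ requires $V\ge\ell^4$, which has probability $o(1)$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Let $\varepsilon=(z^*+1)/n$ and suppose $z_\mu\le z^*$. By (1), the population holding the frontier creates a rank of at least $\mu+2j$ with probability at most $\lambda\chi\varepsilon^j$ per generation, for each $j\ge1$. By Lemma 4, the next different frontier $\tilde\mu$ satisfies
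$$\Pr(\tilde\mu>\mu+2j-2)=O(\ell\lambda\varepsilon^j)=O(\varepsilon^{j-1}/\ell).$$
Thus $\mathrm E\exp(\tilde\mu-\mu)\le\exp(-1)+o(1)<1$. Observed at its changes, $\exp(\mu)$ is a supermartingale in the region $z_\mu\le z^*$.

By (1), a generation enters this region at a state with $z_\mu\le z^*/2$ with probability at most $\exp(-z^*)$. Any other visit starts with $\mu\le2n-z^*+1$. It reaches $\mu=2n$ before leaving the region with probability at most $\exp(1-z^*)$. A union bound over $\exp(z^*/2)$ generations proves the theorem. ∎

**Proof of Lemma 5.** The computation is the one behind the two-sample statistic of Lehmann (1951). Sort the designs by increasing rank. For $u\in(0,1]$, let $\psi(u)$ be the value of $\mathrm{win}$ at position $\lceil u\lambda\rceil$. Then $a_P=\int_0^1\psi^2$.

A test beats two designs exactly when it beats the later one. The maximum of two uniform variables has density $2u$, so $a_Q=1-\int_0^12u\psi(u)\,du$. Hence
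$$a_P+a_Q=\frac23+\int_0^1(\psi(u)-u)^2\,du.\qquad∎$$

**Proof of Theorem 2.** We use an exponential potential as in Doerr (2021), taken over pairs. For a string $v$ with $z$ zeros, let $\varphi(v)=\exp(-\theta z)$. Mutation multiplies this in expectation by at most
$$\exp\Big(\chi\tfrac zn(\exp(\theta)-1)-\chi\big(1-\tfrac zn\big)(1-\exp(-\theta))\Big).$$
Choose a large constant $\theta$ and then a small constant $\delta>0$, so that this factor is at most $3/5$ for $z\le\delta n$. For every parent $v$, the child then has expected potential at most $\frac35\varphi(v)+\exp(-\Omega(n))$.

Let $Z_t$ be the mean of $\varphi(x)\varphi(y)$ over $P_t\times Q_t$. For $i\ne j$, the parents of $P_{t+1}(i)$ and $Q_{t+1}(j)$ are independent. By Lemmas 1 and 5, they form a given pair with probability at most
$$(2-a_P)(2-a_Q)/\lambda^2\le25/(9\lambda^2).$$
For $i=j$ this probability is at most $2/\lambda^2$. Hence $\mathrm E_tZ_{t+1}\le Z_t+\exp(-\Omega(n))$, and $\mathrm EZ_t\le(t+1)\exp(-\Omega(n))$. Finding the optimum requires $Z_t\ge\lambda^{-2}$, so Markov's inequality and a union bound finish the proof. ∎

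### Proofs for the Upper Bound

**Proof of Lemma 6.** As in Lehre (2024), we follow a product of class sizes. Retention keeps both sizes above $1/(2f)$. By Lemma 2, each new size is at least $1-o(1)$ times its conditional mean.

Let $\pi$ refer to the population of rank $s$, and suppose $p_s<3/4$. Members of class $s$ have rate at least $1+\pi-2\kappa$. Members of class $s-1$ have $\mathrm{win}>1/4$, so their rate is at least $1+1/16-\pi$. Both mean rates are also at least $1$. Thus $N_sN_{s-1}$ grows by a factor of at least $1.05$ per generation. It cannot exceed $\lambda^2$. ∎

**Proof of Lemma 7.** (a) By Lemma 3, class $s+1$ is nonempty at most $f^{-5}\ell^3$ times before its size reaches $f^{-5}$. From then on, (S2) and Lemma 2 with $d=1$ make it grow by a factor of at least $1+f^2/2$ in every generation. This can last only $O(\ell/f^2)$ generations.

(b) Suppose $N_{s-1}$ drops below $M/2$. By retention, it first spends at least $2D+1$ consecutive generations in $[M/2,M)$. Over $2D$ such generations, $\sum p_{s-1}\le2DM/\lambda=o(1)$. So transport gives
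$$e_{s-2}\ge D\chi f/4\ge\chi^{1/3}/4$$
throughout their second half. By (S2), Lemma 2 applies there to $N_{s-1}$ with $I_t=M\chi^{2/3}/40$, and $\sum I_t\ge M/(40f)$. Taking $m=2M$ gives $N_{s-1}\ge(2-o(1))M$, a contradiction.

Each generation of the interval therefore makes class $s+1$ nonempty in the next with probability at least $M\chi z_{s-1}/(4n)$. By a Chernoff bound, in $\chi^{-1/2}n/z_{s-1}$ generations this w.o.p. happens $\Omega(\chi^{-1/6})$ times. That would contradict (a). ∎

In the next two proofs, a member of class $s$ with rank $s+2i$ has *overshoot* $i$.

**Proof of Lemma 8.** Let $\xi=n^{\eta/(2G)}$, so that $\chi\xi=o(1)$. Put $\varphi(0)=0$ and $\varphi(i)=\xi^i$ for $i\ge1$. Let $\Phi$ be the mean of $\varphi(\text{overshoot})$ over class $s$, or $0$ if the class is empty. Children are i.i.d., so
$$\mathrm E_t\Phi'\le\mathrm E_t[\varphi(\text{child})\mid\text{child in class }s].$$
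We condition further on whether the parent is in the class.

Suppose a parent outside the class has $z$ zeros and needs $h$ more ones. Its child enters with probability at least $(1-\chi)\binom zh(\chi/n)^h$. It has overshoot at least $i$ with probability at most $\binom zh(\chi/n)^h\chi^i$. The conditional mean of $\varphi$ is thus $O(\chi\xi)$.

A parent with overshoot $i$ gives $\mathrm E\varphi\le\varphi(i)+2\chi\xi(\varphi(i)+1)$. Its child stays in the class with probability at least $1-\chi$. With (S3), both cases give
$$\mathrm E_t\Phi'\le(1+2\pi_s)\big(\Phi+O(\chi\xi)(\Phi+1)\big).$$
Hence, for some constant $C$,
$$\big(1+\Phi_t\exp(-2H_s(t))\big)(1+C\chi\xi)^{-(t-t_0)}$$
is a supermartingale starting at $1$. A violation of the claim makes it at least $y\xi^j\ell^{-O(1)}$. The maximal inequality concludes the proof. ∎

**Proof of Lemma 9.** For recently empty classes, apply Lemma 8 with $j=kG$, $y=1/(2\lambda)$ and $k\ge2(\alpha+\beta+4)/\eta$. Then take a union bound over $t_0$, $s$ and $G$.

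Now let $z_s\le\chi^{1/4}n$ and $\omega=\chi^{-1/20}$. Give overshoot $i$ the weight $b=\omega^i$, and give non-members of the class weight $0$. Let $A=\sum b^2$, $B=\sum b$ and $\Phi=A/B$, with $\Phi=0$ for an empty class.

For the i.i.d. weights $b_1,\dots,b_\lambda$ of the children, we claim that
$$\mathrm E_t\Phi'\le\mathrm Eb_1^2/\mathrm Eb_1.\tag{4}$$
For $b>0$ let $h(b)=\mathrm E[1/(b+b_2+\dots+b_\lambda)]$, a decreasing function. Then $\mathrm E_t\Phi'=\lambda\mathrm E[b_1^2h(b_1)]$ and $\lambda\mathrm E[b_1h(b_1)]\le1$. Under the size-biased law of $b_1$, the variables $b_1$ and $h(b_1)$ are negatively correlated. This proves (4).

Let $m_0=(1-\chi/n)^n$, and let $\bar w\in[1,2]$ be the largest rate in the population. Distinguish no flip, flips of 1-bits only, and flips that include 0-bits. Together with parents outside the class, this gives
$$\lambda\mathrm Eb_1^2\le\bar wA\big(m_0+\chi/\omega^2+O(\chi^{5/4}\omega^2)\big)+2\lambda\chi .$$
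If $B<\lambda\omega^2$, then $A\le\lambda^2\omega^4$, and $\mathrm E_t\Phi'\le\lambda\mathrm Eb_1^2=O(\lambda^2\omega^4)$.

If $B\ge\lambda\omega^2$, the displayed bound is $\bar wA(m_0+o(\chi/\omega))$. Rates and weights are both nondecreasing in the rank, so (S2) and (S3) give
$$\sum wb\ge\max\{B,\;\bar wB/(1+2\pi_s)\}.$$
Overshoot $0$ contributes at most $\lambda$ to this sum, which is less than half. The child of any other member has expected weight at least $b(m_0+\chi/(2\omega))$. Therefore
$$\lambda\mathrm Eb_1\ge\bar wB\big(m_0+\chi/(4\omega)\big)/(1+2\pi_s),$$
and (4) yields $\mathrm E_t\Phi'\le(1+2\pi_s)\Phi$.

The class is initially empty, so $\mathrm E[\Phi_t\exp(-2H_s(t))]=O(t\lambda^2\omega^4)$. An overshoot of at least $k$ implies $\Phi\ge\omega^k/\lambda$. For a large constant $k$, Markov's inequality and a union bound over $s$ and $t$ finish the proof. ∎

**Proof of Lemma 10.** Lemma 6 bounds the length of Stage 1.

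(a) Retention gives $N_{r-1}\ge\lambda\kappa/4>M$ during the first $O(L_\gamma)$ generations of the phase. So Stage 2 ends at the latest when $\sigma=r$.

During the stage, $N_{\sigma_0+1}\le N_{\sigma+1}\le N_{\sigma-1}<M$. By Lemma 3, the sum of $p_{\sigma_0+1}$ over the stage is at most $M^2\ell^3/\lambda=o(1)$. The same bound holds for the sum of $p_{\sigma-1}$ over each block of $L_\gamma$ generations. Retention now gives $e_{\sigma_0}\ge1/(4\gamma)$.

If a block starts with $e_\sigma\ge y=\Omega(\sqrt f)$, then $e_\sigma\ge y/2$ during it. Transport gives $e_{\sigma-2}\ge f^{1/(2\gamma)}y/8$ at its end. Fewer than $\gamma$ blocks are completed, so the stage ends with $e_\sigma=\Omega(\sqrt f)$.

Finally, by (S1), Lemma 2 applies to $\lambda e_{\sigma_0}$ with $I_t=\lambda\pi/(8\gamma)$ and $m=2\lambda$. This count is at most $\lambda$, so $\sum\pi=O(1)$.

(b) and (c). Let $t$ be the end of the phase or, if earlier, the first time in Stage 3 with $e_\sigma<f$. Lemma 7 applies to the part of Stage 3 before $t$. It bounds the length of this part and gives $\sum p_{\sigma+1}\le\kappa f^{-6}=o(1)$ there.

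Let $s$ be the lowest rank of the leader that exceeds all ranks present at the start of the phase and, if Stage 2 occurs, is at least $\sigma_0$. Since $\pi_s\le p_{s+1}$, its exposure up to time $t$ is at most
$$O(\kappa\ell)+M^2\ell^3/\lambda+\kappa f^{-6}=o(1).$$
If $z_s>\chi^{1/4}n$, only $O(L_\gamma)$ generations have passed. Thus Lemma 9 applies in either case. Up to and including time $t$, the leader has no rank above $\sigma+2J$, for some constant $J$.

Suppose Stage 3 occurs. We show that $e_\sigma\ge f$ at time $t$. If the stage has lasted at most $1/(\chi\ell)$ generations, this follows from retention.

Otherwise, note that $p_\sigma\ge1/(4\gamma)$ at the start of the stage. Lemma 6, Lemma 7(b) and retention keep $p_\sigma\ge1/(5\gamma)$ before $t$. Consider the last $J$ blocks of $\lceil1/(\chi\ell^2)\rceil$ generations before $t$. At their start, some rank $\sigma+2i$ with $0\le i\le J$ has frequency $\Omega(1)$. Retention and transport move this mass down one step per block, losing a factor $O(\ell^2)$ each time. Retention then keeps it at $\sigma$. So $e_\sigma\ge\ell^{-O(1)}>f$ at time $t$.

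Hence $t$ is the end of the phase, and (b) holds. At that time $p_{\sigma+1}\ge\kappa$. Also $p_\sigma\ge\kappa/2$, by (b) or, for a phase ending in Stage 1, by retention. So the next base satisfies (2). It then exceeds the leader's highest rank by at most $1$, which proves (c). ∎

**Proof of Lemma 11.** Consider the generations since class $s$ was last empty. Call one *contested* if class $s+1$ is also nonempty. Only contested generations contribute to $H_s(t)$.

Every earlier phase has final pivot $\sigma<s$. So one of the classes $s,s+1$ belongs to its follower and lies inside class $\sigma+1$. By Lemma 7(a), each Stage 3 contains at most $f^{-6}$ contested generations. By Lemma 10, there are then $o(1/(\chi\ell))$ contested generations in total.

It follows that $p_{s+1}\le2\kappa$ throughout. Otherwise retention would keep $p_{s+1}\ge\kappa$ for $1/(\chi\ell)$ generations, all of them before $t$ and all contested. In particular $\pi_s\le2\kappa$, so Stages 1 and 3 contribute $o(1)$.

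Now consider a Stage 2 that meets these generations. If $s\ge\sigma_0$, Lemma 7(a) at rank $\sigma_0$ again allows only $f^{-6}$ contested generations. If $s<\sigma_0$, then class $s+1$ cannot contain rank $\sigma_0$, because $e_{\sigma_0}>2\kappa$. So class $s$ contains it, and $\pi_s\le4\gamma\pi$. These terms sum to $O(1)$ by Lemma 10(a). ∎

**Proof of Lemma 12.** We stop the analysis if the run ceases to be typical, which has probability $O(1/n)$. Let $K=4k$.

*Claim.* In the setting of Lemma 11, let $h$ be the highest rank at the start of the first phase. Suppose the gaps of the earlier phases are at most a constant integer $G$. Then no rank at time $t$ exceeds $\max\{h,r\}+KG$.

To prove this, let $s$ be the lowest rank of the current leader with $s\ge r$ and $s>h$. Then $p_{s+1}<\kappa$, so $H_s(t)=O(1)$. If $z_s>\chi^{1/4}n$, all earlier pivots also have that many zeros, and only $O(L_G)$ generations have passed. In either case, Lemma 9 shows that class $s+2kG$ is empty. The same argument now applies to the follower's class $s+2kG-1$, so class $s+4kG-1$ is empty. This proves the claim.

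*Epochs.* We group phases into epochs. Each has a parameter $W=2Kk\cdot2^i$, and its first phase has height at most $W$. Initially $i=0$. We stop if $i$ reaches a constant $i^*$ chosen below.

Let $h$ be the highest rank at the start of the epoch. A phase is *old* if its base is at most $h$, and *new* otherwise. There are at most $W+1$ old phases. An old phase is allowed gap $W$, and a new one is allowed gap $j:=W/(2K)$. The epoch *fails* at the end of the first phase that exceeds its allowance. It *succeeds* after $(K+3)W$ phases without failure.

By induction and the claim with $G=W$, all heights and gaps in the epoch are at most $(K+1)W$.

After a failure, the claim with $G=(K+1)W$ bounds the next height by $(K^2+K+1)W\le2^bW$. The integer $b$ depends only on $K$. We replace $i$ by $i+b$.

After a success, the first new phase had height at most $KW$, and more than $KW$ new phases have been completed. The next base therefore exceeds every rank present when the first new phase began. Apply the claim from that phase with $G=j$. The next height is at most $W/2$, and we replace $i$ by $\max\{i-1,0\}$.

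*Probability of failure.* For a phase of the epoch, choose $s$ as in the claim. Suppose $p_{s+2j}\le p_s/2$ when its Stage 2 starts. If the phase is new, then $s=r$ and its gap is at most $j$. If it is old, its gap is at most $W/2+1+j\le W$. Either way the allowance is met.

At that moment $H_s=O(1)$ by Lemma 11. If $z_s\le\chi^{1/4}n$, the required inequality follows from Lemma 9 with $G=1$, since $j\ge k$. Otherwise the epoch has lasted $O(L_W)$ generations, and we apply Lemma 8 from its start with $G=W$ and $y=1/2$. By Lemma 10(c), $s$ lies within $O(1)$ of the first base of the epoch. A union bound over these ranks bounds the conditional failure probability by
$$\ell^{O(1)}n^{-\eta/(4K)}\le n^{-c},\qquad c=\eta/(5K).$$

Neither $b$ nor $c$ depends on $i^*$. Let $\zeta=n^{c/(2b)}$ and $i^*=\lceil4b/c\rceil$. Over one epoch,
$$\mathrm E\,\zeta^{i'}\le\zeta^i(\zeta^{-1}+n^{-c/2})+1\le\zeta^i+1 .$$
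Bases increase strictly, so there are at most $2n$ epochs. Hence $i$ reaches $i^*$ with probability at most $(2n+1)/\zeta^{i^*}=O(1/n)$. The lemma follows with $W^*=(K+1)\,2Kk\,2^{i^*}$. ∎

**Proof of Theorem 3.** Work on the event of Lemma 12. By Lemma 10, phases follow one another until the optimum is found, and there are at most $2n$ of them. Final pivots increase strictly, so each value of $z_{\sigma-1}$ occurs at most twice. A Stage 3 with $z_{\sigma-1}=0$ would start with the optimum already present. The number of generations is therefore
$$O(nL_{W^*})+2\chi^{-1/2}\sum_{z=1}^n\frac nz=o(n/\chi).\qquad∎$$
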